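# Greedy sensor selection in time-invariant systems: generic periodicity from fading memory

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We study the long-run behavior of the greedy log-determinant rule that picks $k$ of $m$ sensors at each step of a Kalman filter. The system is time-invariant, detectable, and controllable from the process noise. The sensors are scalar and nonzero, with independent noises. For every such system, unless the vector of noise variances lies in a closed set of Hausdorff dimension at most $m-1$, the schedule settles into one of finitely many periodic patterns and the error covariance converges exponentially to a limit cycle. This holds for all initial covariances and all ways of breaking ties, and the dimension bound is attained. The proof rests on a counting theorem for switching rules with exponentially fading memory. The same theorem shows that finitely many contractions of a bounded complete metric space, switched by thresholding Lipschitz functions, are asymptotically periodic for almost all thresholds. No assumption on dimension, injectivity, smoothness or entropy is needed.

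**Index Terms:** Sensor scheduling, Kalman filter, piecewise contractions, limit cycles

## II. INTRODUCTION

A fusion center that can poll only a few sensors per time slot must decide repeatedly which ones to poll. Shamaiah, Banerjee and Vikalo [1] proposed to do so greedily, each time taking the sensor with the largest signal-to-noise ratio under the current error covariance. Submodularity gives their rule a $(1-\frac1e)$ guarantee within one slot. It says nothing about the dynamics across slots, where the covariance determines the selection and the selection determines the next covariance. With a fixed set of sensors, the Riccati recursion of a detectable and controllable system converges. We ask what replaces this classical theorem when the sensors are chosen greedily.

Periodic patterns are familiar in sensor scheduling. Orihuela et al. [2] studied them for a one-step rule, under additional conditions on the switched recursion. Periodic schedules approximate the optimal infinite-horizon cost [3], [4], but this does not describe what a given algorithm does. Jawaid and Smith [5] modified the greedy rule to ensure a bounded error. For scalar systems, Dance and Silander [6] showed that threshold rules generate periodic or Sturmian words.

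The difficulty is that the greedy recursion contracts only piecewise. Two covariances that receive the same selections approach each other [7], but a near tie can separate them again. Piecewise contractions are expected to be asymptotically periodic for almost all parameters. This is known for interval maps [8] and planar similarities [9], and for contracted rotations the exceptions have dimension zero [10]. In higher dimensions, Jain and Liverani [11] proved topological genericity, and Chazelle [12] treated perturbed piecewise linear averaging systems. The closest result is that of Gaivão and Pires [13]. Their criterion for locally bi-Lipschitz families requires both transversality and zero multiplicity entropy, and they verify it for affine maps on generic polyhedral partitions. Zero entropy is not automatic, even for affine maps [14].

We show that transversality alone suffices. In the form defined below, it forces finite memory outside a parameter set of codimension at least one, and the memory length has an exponential tail. The ingredients include the classical counting of words by their special factors [15] and a final covering argument of the kind used in [9], [13]. The new step uses transversality to lower the entropy, repeatedly, until the covering argument applies.

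We then verify transversality for the rule of [1], using only the sensor noise variances as parameters. This gives generic convergence to a limit cycle for every time-invariant, detectable and controllable system with nonzero sensors. The state matrix may be unstable or singular. To our knowledge, both results are new. We make no claim that the limit cycles are optimal or that their periods are short.

Section III describes the model. Section IV gives the counting theorem and its consequence for piecewise contractions. Section V treats the Kalman filter and gives examples of sharpness, and Section VI concludes. The longer proofs are in the Appendix.

## III. SYSTEM MODEL AND SENSOR SCHEDULING PROBLEM

### A. The greedy recursion

The state $x_t\in R^n$ and the reading of sensor $i\in\{1,\dots,m\}$ obey

$$x_{t+1}=Ax_t+\xi_t,\qquad y_t(i)=a_i'x_t+\nu_t(i). \tag{1}$$

The Gaussian initial state and the noises $\xi_t\sim\mathcal N(0,Q)$ and $\nu_t(i)\sim\mathcal N(0,r_i)$ are independent, and $r_i>0$. Let $H$ have rows $a_i'$, and put $\theta_i=\log r_i$. Our assumptions are:

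- (A1) every $a_i$ is nonzero;
- (A2) $(A,Q^{1/2})$ is controllable;
- (A3) $(A,H)$ is detectable.

At error covariance $P$, the signal-to-noise ratio of sensor $i$ and the covariance after reading it are

$$\gamma_i(P)=\frac{a_i'Pa_i}{r_i},\qquad U_i(P)=P-\frac{Pa_ia_i'P}{r_i+a_i'Pa_i}. \tag{2}$$

For a list $\pi=(i_1,\dots,i_j)$ of distinct sensors, let $U_\pi=U_{i_j}\circ\dots\circ U_{i_1}$. Fix $1\le k\le m$. A *letter* is a list $\sigma$ of length $k$, and it advances the prediction covariance by

$$F_\sigma(P)=AU_\sigma(P)A'+Q. \tag{3}$$

For a word $w=\sigma_0\cdots\sigma_{\ell-1}$, let $F_w=F_{\sigma_{\ell-1}}\circ\dots\circ F_{\sigma_0}$. The following is Algorithm 3 of [1] for a time-invariant system.

---
**Algorithm 1** Greedy scheduling from $P_0\succeq0$, starting at $t=0$

1. *Open the slot:* let $\pi$ be the empty list.
2. *Select:* append to $\pi$ a sensor $i\notin\pi$ that maximizes $\gamma_i(U_\pi(P_t))$. Repeat until $\pi$ has length $k$.
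3. *Advance:* set $\sigma_t=\pi$ and $P_{t+1}=F_{\sigma_t}(P_t)$. Increase $t$ and go to step 1.
---

### B. Inexact runs

Let $\Delta(X,Y)$ be the least $\epsilon\ge0$ such that $e^{-\epsilon}Y\preceq X\preceq e^{\epsilon}Y$. On positive definite matrices this is Thompson's metric. A finite or infinite sequence $P_0,\sigma_0,P_1,\dots$ is a *$\delta$-run at $\theta$* if

$$\Delta(P_{t+1},F_{\sigma_t}(P_t))\le\delta,\qquad \gamma_i(U_\pi(P_t))\ge e^{-4\delta}\max_{j\notin\pi}\gamma_j(U_\pi(P_t)). \tag{4}$$

The second condition is required whenever $\sigma_t$ begins with the list $\pi$ followed by $i$.

The $0$-runs, called *exact*, are the executions of Algorithm 1 with arbitrary tie-breaking. Positive $\delta$ allows relative errors in both the covariance and the comparisons. We call $(\sigma_t)$ the *schedule*.

## IV. SWITCHING RULES WITH FADING MEMORY

### A. Languages and transversality

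In this section the alphabet is any set of $q$ letters, and $\Theta\subset R^d$ is a closed axis-parallel unit cube. We write $\mathrm{vol}$ for Lebesgue outer measure.

**Definition 1 [Language]:** A language $L$ is a set of finite words that contains every contiguous subword of each of its words. A word $w$ *branches* in $L$ if $w\sigma\in L$ and $w\tilde\sigma\in L$ for two different letters $\sigma,\tilde\sigma$.

Every suffix of a branching word branches. If no word of length $T$ branches, then the last $T$ letters determine the next one. In that case every infinite sequence whose subwords lie in $L$ is eventually periodic.

**Definition 2 [Transversal family]:** Languages $L(\theta,\delta)$, for $\theta\in\Theta$ and $\delta>0$, form a transversal family with constants $C\ge1$ and $0<\lambda<1$ if:

1) $L(\tilde\theta,\tilde\delta)\subseteq L(\theta,\delta)$ whenever $\|\tilde\theta-\theta\|_\infty+\tilde\delta\le\delta$;

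2) for every word $w$, the set $Z_w=\{\theta: w\text{ branches in }L(\theta,\lambda^{|w|})\}$ satisfies

$$\mathrm{vol}(Z_w)\le C\lambda^{|w|}. \tag{5}$$

One should think of $L(\theta,\delta)$ as the decision sequences possible with tolerance $\delta$. A history $w$ fixes the state up to an error of order $\lambda^{|w|}$. The next decision is then ambiguous only in a thin set of parameters.

### B. The finite memory theorem

Define

$$E_t=\bigcup_{|w|=t}Z_w,\qquad E=\bigcap_{t\ge1}E_t. \tag{6}$$

The sets $E_t$ decrease with $t$. The union bound gives $\mathrm{vol}(E_t)\le C(q\lambda)^t$, which is useful only when $\lambda<1/q$. In fact exponential decay holds for every $\lambda<1$.

**Theorem 1:** For every transversal family,

$$\mathrm{vol}(E_t)\le C_1e^{-c_1t},$$

where $C_1,c_1>0$ depend only on $q,d,C,\lambda$. The set $E$ is closed and has Hausdorff dimension at most $d-1$.

*Proof:* See the Appendix.

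The idea is as follows. Suppose that a small cube of parameters generates about $e^{h\ell}$ words of length $\ell$. By (5), at a typical parameter in the cube at most about $e^{h\ell}\lambda^\ell$ of them branch. A language grows only through its branching words, so a typical much smaller cube has a lower growth rate. After a bounded number of such refinements the rate is below $\log(1/\lambda)$, and the union bound works.

### C. Piecewise contractions

Let $X$ be a nonempty bounded complete metric space, and let $g_1,\dots,g_d:X\to R$ be Lipschitz. For each $\sigma\in\{-1,1\}^d$, let $f_\sigma:X\to X$ have Lipschitz constant at most $\lambda\in(0,1)$. Consider

$$x_{t+1}=f_{\sigma_t}(x_t),\qquad \sigma_t(j)=\mathrm{sign}(g_j(x_t)-\theta_j), \tag{7}$$

where either sign is allowed at zero.

**Corollary 1:** There is a closed set $E\subset R^d$ of Hausdorff dimension at most $d-1$ with the following property. For $\theta\notin E$, every orbit of (7) converges to one of finitely many periodic orbits, none of which meets a set $\{g_j=\theta_j\}$. Moreover, $E$ has dimension zero on every line whose direction has no zero coordinate.

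*Proof:* Let $L(\theta,\delta)$ consist of the words of sequences $x_{t+1}=f_{\sigma_t}(x_t)$ with $\sigma_t(j)(g_j(x_t)-\theta_j)\ge-\delta$ for all $t,j$. Condition 1) is immediate.

Fix a base point, and let $x_w$ be its image under the maps of a word $w$. Every sequence with word $w$ ends within $\lambda^{|w|}\mathrm{diam}(X)$ of $x_w$. Hence $\theta\in Z_w$ implies $|g_j(x_w)-\theta_j|=O(\lambda^{|w|})$ for some $j$. This proves (5) on every unit cube. It also proves (5) on unit segments of the stated lines, parametrized by sup-norm length. Theorem 1 gives the assertions about $E$.

If $\theta\notin E_T$, the last $T$ letters determine the next, so each itinerary ends in one of finitely many cycles. By contraction, each cycle has a unique limiting periodic sequence in $X$. For $t\ge T$ we have $|g_j(x_t)-\theta_j|>\lambda^T$, since otherwise reversing sign $j$ would make the last $T$ letters branch. The limiting sequence therefore has the same strict signs, and is an orbit of (7). ∎

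## V. APPLICATION: GREEDY SCHEDULING FOR THE KALMAN FILTER

### A. Convergence to a limit cycle

We return to (1). Now $d=m$, the alphabet has $q=m!/(m-k)!$ letters, and $\Theta$ is any unit cube of log variances.

**Theorem 2:** Assume (A1)–(A3). There are constants $C,c>0$ and $\lambda\in(0,1)$, depending on the system, $k$ and $\Theta$, and a function $T:\Theta\to\{1,2,\dots,\infty\}$ with these properties.

1) We have $\mathrm{vol}\{T>t\}\le Ce^{-ct}$. The set $\{T=\infty\}$ is closed and has Hausdorff dimension at most $m-1$.

2) If $T=T(\theta)<\infty$, there is one map $\Phi$ such that every infinite $\delta$-run at $\theta$ with $\delta\le\lambda^T$ satisfies

$$\sigma_t=\Phi(\sigma_{t-T},\dots,\sigma_{t-1})\quad\text{for all }t\ge T+C\log(2+\|P_0\|). \tag{8}$$

Thus each of these schedules eventually follows one of finitely many cycles, whose periods sum to at most $q^T$.

3) For such $\theta$, the covariance along every exact run converges exponentially to a periodic sequence, determined by the cycle and its phase.

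*Proof:* See the Appendix.

Tiling $R^m$ by unit cubes gives one closed exceptional set of noise variances, of dimension at most $m-1$. Its complement is open, dense and of full measure. On that complement, the long-run average mean-square error exists and takes only finitely many values as $P_0$ varies. After the transient, the selections can be read from a fixed table.

If $\theta$ is uniform on $\Theta$, then with probability at least $1-\epsilon$ the memory length is $O(\log(1/\epsilon))$ and the tolerated error is $\epsilon^{O(1)}$, as $\epsilon\to0$. The implied constants can be very large.

Theorem 2 does not follow from Corollary 1. The maps $F_\sigma$ need not preserve a bounded set, and the variances change the maps as well as the switching surfaces. Four lemmas deal with these issues. They are proved in the Appendix, and their constants are uniform over $\theta\in\Theta$. For $p\ge1$, put $\mathcal K_p=\{P:p^{-1}I\preceq P\preceq pI\}$.

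**Lemma 1 [Positivity]:** The matrices $U_\pi(P)$, $F_w(P)$ and $U_\pi(F_w(P))$ are monotone, concave and positively homogeneous functions of $(P,Q,r)$, for $P,Q\succeq0$ and $r\ge0$. Under (A1) and (A2), there is $\mu>0$ such that, for all $|w|\ge n$ and $P\succeq0$:

- (a) $F_w(P)\succeq\mu I$;
- (b) if $i\notin\pi$ and $r_i$ is replaced by zero, then $a_i'U_\pi(F_w(P))a_i\ge\mu$.

**Lemma 2 [Confinement]:** Under (A1)–(A3), there are $p,C,\delta_0>0$ such that every $\delta$-run with $\delta\le\delta_0$ has $P_t\in\mathcal K_p$ for all $t\ge C\log(2+\|P_0\|)$.

**Lemma 3 [Fading memory]:** Assume (A1) and (A2), and fix $p$. There are $C,\delta_1>0$ and $\lambda\in(0,1)$ such that every $\delta$-run $P_0,\dots,P_\ell$ in $\mathcal K_p$, with word $w$ and $\delta\le\delta_1$, satisfies

$$\Delta(P_\ell,F_w(I))\le C(\lambda^\ell+\delta). \tag{9}$$

**Lemma 4 [Transversality]:** Assume (A1) and (A2). Let $L(\theta,\delta)$ consist of the words of the finite $\delta$-runs at $\theta$ that stay in $\mathcal K_p$. This is a transversal family, with $\lambda$ as in Lemma 3.

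The concavity in Lemma 1 is standard, and Lemma 3 is a version of the known contraction of Riccati maps [7]. Lemma 4 rests on a property of the greedy score. Making sensor $i$ noisier lowers its own score at a definite rate, even after accounting for all its past readings, and it cannot lower any other sensor's score.

### B. Other selection criteria

Other criteria can be treated by using sensor prices as the parameters. Fix $r$. For each set $S$ of $k$ sensors, let $V(S,P)$ be locally Lipschitz in $P\succ0$. Examples are minus the trace and minus the log determinant of the filtered covariance. Since $F_\sigma$ does not depend on the order of $\sigma$, we may write $F_S$.

**Corollary 2:** Assume (A1) and (A2). Starting from $P_0\succ0$, let $S_t$ maximize $V(S,P_t)-\sum_{i\in S}\phi_i$, and let $P_{t+1}=F_{S_t}(P_t)$. For all price vectors $\phi\in R^m$ outside a set of Hausdorff dimension at most $m-1$, every run with bounded covariance has an eventually periodic schedule.

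*Proof:* Fix an integer $p$ and a unit cube of prices. Let $L(\phi,\delta)$ consist of the words of sequences $P_{t+1}=F_{S_t}(P_t)$ in $\mathcal K_p$ whose choices are within $2k\delta$ of the maximum. Condition 1) of Definition 2 holds.

Suppose that $w$ extends by $S\ne\tilde S$ in $L(\phi,\lambda^{|w|})$. By Lemma 3,

$$\sum_{i\in S}\phi_i-\sum_{i\in\tilde S}\phi_i=V(S,F_w(I))-V(\tilde S,F_w(I))+O(\lambda^{|w|}).$$

This confines $\phi$ to one of a bounded number of slabs of width $O(\lambda^{|w|})$. So (5) holds and Theorem 1 applies. By Lemma 1(a), a bounded run lies in some $\mathcal K_p$ from time $n$ on. Take the countable union of the exceptional sets over $p$ and the cubes. ∎

### C. Examples of sharpness

**Proposition 1:**

(a) For each $m\ge2$, there is a system satisfying (A1)–(A3), with $A=Q=P_0=I_2$ and $k=1$, for which the variances that give an aperiodic schedule form a set of Hausdorff dimension exactly $m-1$.

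(b) There is a system satisfying (A1) and (A3), with $(A,Q^{1/2})$ stabilizable, and an initial covariance for which the schedule is aperiodic for every $r$.

Here aperiodic means not eventually periodic.

*Proof:* See the Appendix.

Thus the dimension in Theorem 2 cannot be lowered, and controllability cannot be replaced by stabilizability.

## VI. CONCLUSION

For a time-invariant, detectable and controllable system with nonzero sensors, greedy selection drives the Kalman filter to one of finitely many limit cycles, except on a set of noise variances of codimension at least one. The underlying reason is combinatorial. If each long history is ambiguous only for exponentially few parameters, then for most parameters no long history is ambiguous. The same principle gives generic periodicity for threshold-switched contractions of any bounded complete metric space. Useful bounds on the period in terms of the system matrices remain to be found.

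## APPENDIX

### Proof of Theorem 1

Put $\kappa=\log(1/\lambda)$, $\Lambda=\log q+d\kappa$ and $C_0=4^dC$.

**Closedness:** Suppose that $\theta\notin E_t$ and $\|\tilde\theta-\theta\|_\infty\le\lambda^t-\lambda^{t+1}$. Then $L(\tilde\theta,\lambda^{t+1})\subseteq L(\theta,\lambda^t)$ has no branching word of length $t$, and hence none of length $t+1$. So $\tilde\theta\notin E$, and $E$ is closed.

**Cubes:** Partition $\Theta$ into dyadic cubes of side $\rho_t\in(\lambda^t/4,\lambda^t/2]$, and call this partition $\mathcal D_t$. Assign boundary points so that the partitions are nested. Let $J_t(\theta)$ be the cube of $\mathcal D_t$ containing $\theta$.

For $J\in\mathcal D_t$ with center $\theta_J$, define $L_J=L(\theta_J,3\rho_t/2)$. Condition 1) gives

$$L(\theta,\rho_t)\subseteq L_J\subseteq L(\theta,\lambda^t)\ \text{ for }\theta\in J,\qquad L_{\tilde J}\subseteq L_J\ \text{ for }\tilde J\subseteq J. \tag{10}$$

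Let $N_J(\ell)$ count the words of length $\ell$ in $L_J$, and let $B_J(\ell)$ count those that branch.

**Counting:** A word that does not branch has at most one extension. Hence $N_J(\ell+1)\le N_J(\ell)+qB_J(\ell)$, and

$$N_J(t)\le1+q\sum_{\ell<t}B_J(\ell). \tag{11}$$

Suppose that $J\in\mathcal D_s$ satisfies $N_J(s)\le e^{hs}$, where $s\ge1$ and $h\ge0$. Cutting words into blocks of length $s$ and a remainder gives $N_J(\ell)\le q^se^{h\ell}$ for all $\ell$.

Let $t\ge s$ and $\ell\le t$, and choose $\tilde J$ uniformly among the cubes of $\mathcal D_t$ inside $J$. If a word $w$ of length $\ell$ branches in $L_{\tilde J}$, then (10) gives $w\in L_J$ and $\tilde J\subseteq Z_w$. For each $w$, the latter event has probability at most $C\lambda^\ell/\rho_s^d$. Summing over the words of length $\ell$ in $L_J$ yields

$$\mathbb E\,B_{\tilde J}(\ell)\le C_0\,e^{\Lambda s+(h-\kappa)\ell}. \tag{12}$$

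**Volume:** Fix an integer $s\ge1$, and set

$$R=\lceil2\kappa^{-1}\log q\rceil,\quad M=\lceil4\Lambda/\kappa\rceil,\quad t_j=M^js,\quad h_j=(R+1-j)\kappa/2.$$

Then $\Lambda t_j\le\kappa t_{j+1}/4$. Let $\theta$ be uniform on $\Theta$. For $0\le j\le R$, let $G_j$ be the event

$$N_{J_{t_j}(\theta)}(t_j)\le e^{h_jt_j}.$$

The event $G_0$ always holds, because $h_0\ge\log q$.

Let $j<R$, so that $h_j\ge\kappa$, and write $t=t_{j+1}$. Condition on a cube of $\mathcal D_{t_j}$ on which $G_j$ holds. By (11) and (12),

$$\mathbb E\,N_{J_t(\theta)}(t)\le1+qC_0t\,e^{\kappa t/4+(h_j-\kappa)t}\le2qC_0t\,e^{(h_{j+1}-\kappa/4)t}.$$

By Markov's inequality, $G_{j+1}$ fails with conditional probability at most $2qC_0te^{-\kappa t/4}$.

Next, condition on a cube of $\mathcal D_{t_R}$ on which $G_R$ holds, and write $t=t_{R+1}$. Since $h_R=\kappa/2$, (12) gives $\mathbb E\,B_{J_t(\theta)}(t)\le C_0e^{-\kappa t/4}$. Altogether,

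$$\Pr\{B_{J_t(\theta)}(t)>0\}\le\sum_{j=1}^{R+1}2qC_0t_je^{-\kappa t_j/4}=O(e^{-\kappa s/8}).$$

If $B_{J_t(\theta)}(t)=0$ and $\tau\ge t+\kappa^{-1}\log4$, then $\lambda^\tau\le\rho_t$, and (10) shows that $\theta\notin E_\tau$. Given a large $\tau$, take the largest $s$ with $M^{R+1}s+\kappa^{-1}\log4\le\tau$. This proves the volume bound with $c_1=\kappa/(8M^{R+1})$. Small $\tau$ are absorbed into $C_1$.

**Dimension:** For $\theta\in E$, put $b_\ell(\theta)=B_{J_\ell(\theta)}(\ell)$. For large $\tau$, the language $L_{J_\ell(\theta)}$ contains $L(\theta,\lambda^\tau)$, which has a branching word of length $\tau$. Taking a suffix shows that $b_\ell(\theta)\ge1$. Define

$$h(\theta)=\inf_{s\ge1}s^{-1}\log N_{J_s(\theta)}(s)\in[0,\log q].$$

Fix $\epsilon>0$. Choose the integer multiple $h$ of $\epsilon$ with $h-\epsilon\le h(\theta)<h$. Then choose $s$ such that $J=J_s(\theta)$ satisfies $N_J(s)\le e^{hs}$. We claim that

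$$b_\ell(\theta)\ge e^{(h-2\epsilon)\ell}\quad\text{for infinitely many }\ell. \tag{13}$$

If $h\le2\epsilon$, this follows from $b_\ell\ge1$. Otherwise, (10) and (11) give, for every $t$,

$$e^{(h-\epsilon)t}\le N_{J_t(\theta)}(t)\le1+q\sum_{\ell<t}b_\ell(\theta).$$

If (13) failed, the right side would be $O(e^{(h-2\epsilon)t})$, a contradiction.

Now fix $(h,s,J)$. The partition $\mathcal D_\ell$ has $O(e^{d\kappa\ell})$ cubes. By (12) and Markov's inequality, the number of cubes $\tilde J\subseteq J$ in it with $B_{\tilde J}(\ell)\ge e^{(h-2\epsilon)\ell}$ is

$$O\big(e^{((d-1)\kappa+2\epsilon)\ell}\big).$$

Their diameters are $O(e^{-\kappa\ell})$. For any exponent above $d-1+2\epsilon/\kappa$, the corresponding powers of these diameters are summable over all the cubes and all $\ell$. So the points of $E\cap J$ satisfying (13) have dimension at most $d-1+2\epsilon/\kappa$. There are countably many triples $(h,s,J)$, and $\epsilon$ is arbitrary. Hence $\dim_HE\le d-1$. ∎

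In the remaining proofs, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the run, the word or $\theta\in\Theta$.

### Proof of Lemma 1

In the semidefinite order,

$$U_i(P)=\min_{K\in R^n}\big[(I-Ka_i')P(I-Ka_i')'+r_iKK'\big].$$

This also holds for $r_i=0$, with $U_i(P)=P$ when $Pa_i=0$. The bracket is linear and monotone in $(P,r_i)$. Hence $U_i$ is monotone, concave and homogeneous, and these properties pass to the compositions. In particular:

$(*)$ Changing $P$ and $r$ by factors between $e^{-\epsilon}$ and $e^\epsilon$ moves each composition by at most $\epsilon$ in $\Delta$.

By monotonicity, it suffices to prove (a) and (b) for $|w|=n$, $P=0$ and the smallest variances in the cube. This leaves finitely many cases, so strict positivity is enough.

In each case the matrix is the conditional covariance of $x_n$ given the scheduled readings, with $x_0=0$. Readings with positive noise variance have an everywhere positive likelihood. They therefore cannot reduce a positive conditional variance to zero. By (A2), $\mathrm{Cov}(x_n)\succ0$, which proves (a).

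For (b), the noiseless readings are among $a_i'x_0,\dots,a_i'x_{n-1}$. By (A1) and (A2), there is a least $j\le n-1$ with $a_i'A^jQ^{1/2}\ne0$. Those readings depend only on the $\xi_s$ with $s\le n-2-j$. The variable $a_i'x_n$ is a function of the same noises plus the independent term $a_i'A^j\xi_{n-1-j}$, which has positive variance. This proves (b). ∎

### Proof of Lemma 2

Take $\delta\le1$. For a given $t$, set $X_0=P_t$ and $X_{s+1}=F_{\sigma_{t+s}}(X_s)$. By $(*)$,

$$\Delta(X_s,P_{t+s})\le s\delta. \tag{14}$$

Together with Lemma 1(a), this gives $P_t\succeq e^{-n}\mu I$ for all $t\ge n$.

**Observable systems:** Fix $t\ge n$. For $0\le s<n$, put $\Gamma_s=\max_ia_i'X_sa_i$ and $Y_s=U_{\sigma_{t+s}}(X_s)$. By (4) and (14), the first sensor $i$ of $\sigma_{t+s}$ has $\gamma_i(X_s)\ge c\Gamma_s$. Therefore

$$\det Y_s\le\frac{\det X_s}{1+c\Gamma_s}.$$

Also $Y_s^{-1}=X_s^{-1}+\sum_{i\in\sigma_{t+s}}a_ia_i'/r_i\preceq CI$. Hence

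$$\det X_{s+1}\le\det(AY_sA'+\|Q\|I)=\det Y_s\,\det(A'A+\|Q\|Y_s^{-1})\le C\det Y_s.$$

Multiplying these estimates over $s$ gives

$$\prod_{s<n}(1+\Gamma_s)\le C\,\frac{\det X_0}{\det X_n}. \tag{15}$$

Interpret $X_s$ as the prediction covariance in (1), with initial covariance $X_0$ and this fixed schedule. By observability, $x_n$ is a fixed linear function of $Hx_0,\dots,Hx_{n-1}$ and $\xi_0,\dots,\xi_{n-1}$. Given all readings before time $n$, each $a_i'x_s$ has variance at most $\Gamma_s$, and each $\xi_s$ has covariance at most $Q$. Thus

$$(\det X_n)^{1/n}\le\mathrm{tr}\,X_n\le C(1+\max_s\Gamma_s).$$

Combining this with (14) and (15), we obtain

$$\log\det P_{t+n}\le\frac n{n+1}\log\det P_t+C.$$

It follows that $\det P_t\le C$ after $O(\log(2+\|P_0\|))$ slots. The lower bound on $P_t$ then gives $P_t\preceq CI$.

**Detectable systems:** Choose orthonormal coordinates whose last block spans the unobservable subspace. Then $A$ is block lower triangular, and each $a_i$ is supported on the first block. The upper left block of a $\delta$-run is a $\delta$-run of the observable subsystem. That subsystem is controllable, since its Gramian is a principal block of the full Gramian. By the observable case, $\max_ia_i'P_ta_i\le C$ after $O(\log(2+\|P_0\|))$ slots. Until then, $\|P_t\|$ grows at most exponentially.

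By (A3), there are a matrix $G$ and a Euclidean norm $\|\cdot\|_*$ in which $A-GH$ has operator norm $\rho<1$. Put $\zeta_t^2=\mathbb E\|z\|_*^2$ for $z\sim\mathcal N(0,P_t)$. We have $P_{t+1}\preceq e^\delta(AP_tA'+Q)$ and $Az=(A-GH)z+GHz$. From the time just found, the triangle inequality in $L^2$ therefore gives

$$\zeta_{t+1}\le e^{\delta/2}(\rho\zeta_t+C).$$

Choose $\delta_0\le1$ with $e^{\delta_0/2}\rho<1$. Then $\zeta_t\le C$ after a further $O(\log(2+\|P_0\|))$ slots. ∎

### Proof of Lemma 3

Take $\delta\le1$, and put $\beta=\min\{1/2,\mu e^{-n}/p\}$. Let $v$ be the block of $n$ letters starting at time $t\le\ell-n$, and write $P=P_t$. By (14), $F_v(P)\preceq e^npI$. So Lemma 1(a) gives $F_v(0)\succeq\beta F_v(P)$.

Suppose that $z^{-1}P\preceq X\preceq zP$ with $z\ge1$. By monotonicity and concavity,

$$F_v(X)\preceq zF_v(P)-(z-1)F_v(0)\preceq\big(\beta+(1-\beta)z\big)F_v(P),$$

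$$F_v(X)\succeq z^{-1}F_v(P)+(1-z^{-1})F_v(0)\succeq\big(\beta+(1-\beta)z^{-1}\big)F_v(P).$$

By convexity of $1/z$, the last coefficient is at least $(\beta+(1-\beta)z)^{-1}$.

Let $X_t=F_{\sigma_0\cdots\sigma_{t-1}}(I)$ and $u_t=e^{\Delta(X_t,P_t)}-1$. Then $u_0\le p$, and the two bounds together with (14) give

$$u_{t+n}\le e^{n\delta}(1-\beta)u_t+e^{n\delta}-1.$$

Set $\lambda=(1-\beta/2)^{1/n}$, and choose $\delta_1\le1$ with $e^{n\delta_1}(1-\beta)\le\lambda^n$. Iteration gives $u_t\le C(\lambda^t+\delta)$ when $n$ divides $t$. By $(*)$, the remaining steps add at most $n\delta$ to the distance. This proves (9). ∎

### Proof of Lemma 4

Segments of runs are runs, so $L(\theta,\delta)$ is a language. By $(*)$, moving $\theta$ by $\epsilon$ in sup norm moves $F_\sigma(P)$ by at most $\epsilon$ and each $\log\gamma_i(U_\pi(P))$ by at most $2\epsilon$. In view of (4), this proves condition 1).

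Choose $\ell_0\ge n$ with $\lambda^{\ell_0}\le\delta_1$. For words shorter than $\ell_0$, (5) holds once $C\ge\lambda^{-\ell_0}$. So let $|w|=\ell\ge\ell_0$.

**A branch forces a near tie:** Let $\theta\in Z_w$. There are two $\lambda^\ell$-runs at $\theta$, with words $w\sigma$ and $w\tilde\sigma$, where $\sigma\ne\tilde\sigma$. Let $\pi$ be the longest common initial list of $\sigma$ and $\tilde\sigma$, and let $i\ne j$ be their next entries. Define

$$Y(\theta)=U_\pi(F_w(I)),\qquad g(\theta)=\log\gamma_i(Y(\theta))-\log\gamma_j(Y(\theta)).$$

By Lemma 3 and $(*)$, both runs make this selection at a covariance within $C\lambda^\ell$ of $Y(\theta)$. One selects $i$ and the other selects $j$. By (4),

$$|g(\theta)|\le C\lambda^\ell,\qquad Y(\theta)\preceq CI. \tag{16}$$

The number of triples $(\pi,i,j)$ does not depend on $w$. It therefore suffices to show that the closed set defined by (16) has volume $O(\lambda^\ell)$.

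**Near ties are thin:** Let $\theta$ satisfy (16), and increase $\theta_i$ by $\epsilon\in(0,1]$. By monotonicity, $\gamma_j(Y)$ does not decrease.

The function $\psi(r_i)=a_i'Ya_i$ is concave on $[0,\infty)$. By Lemma 1(b) and (16), $\psi(0)\ge\mu\ge c\psi(r_i)$. Hence

$$\frac{\psi(e^\epsilon r_i)}{e^\epsilon r_i}\le\frac{\psi(r_i)-(1-e^{-\epsilon})\psi(0)}{r_i}\le e^{-c\epsilon/2}\,\frac{\psi(r_i)}{r_i}.$$

So $g$ decreases by at least $c\epsilon/2$. Two points of $\Theta$ that satisfy (16) and differ only in coordinate $i$ are therefore $O(\lambda^\ell)$ apart. Fubini's theorem gives (5). ∎

### Proof of Theorem 2

Take $p$ and $\delta_0$ from Lemma 2, and apply Theorem 1 to the family in Lemma 4. Let $T(\theta)$ be the least $t\ge1$ with $\lambda^t\le\delta_0$ and $\theta\notin E_t$, or $\infty$ if there is none. Part 1) follows.

Suppose that $T=T(\theta)<\infty$. Each word of length $T$ has at most one extension in $L(\theta,\lambda^T)$. Let $\Phi$ return that letter, and an arbitrary letter if there is none. By Lemma 2, a $\delta$-run with $\delta\le\lambda^T$ stays in $\mathcal K_p$ after $C\log(2+\|P_0\|)$ slots. All subwords of its schedule from then on belong to $L(\theta,\lambda^T)$, which gives (8). The last $T$ letters now evolve under a fixed map on a set of $q^T$ words. This proves part 2).

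For part 3), suppose that an exact run lies in $\mathcal K_p$ and has a schedule of period $\tau$ from time $t_1$ on. Its segments of length $t-t_1$ ending at times $t$ and $t+\tau$ have the same word. By Lemma 3,

$$\Delta(P_t,P_{t+\tau})\le2C\lambda^{t-t_1}.$$

So $P_t$ converges exponentially along each residue class modulo $\tau$. The same comparison between two runs shows that the limits depend only on the cycle and its phase. ∎

### Proof of Proposition 1

**Part (a):** First let $m=2$, let $a_1,a_2$ be the coordinate vectors, and let $r_1,r_2\le1$. Consider exact runs from diagonal matrices $P_0\succeq I$. This class is closed under time shifts.

Write $z_i(t)=\gamma_i(P_t)\ge1$. A reading of sensor $i$ applies $u(z)=z/(1+z)$ to $z_i$, and each time update adds $1/r_i$. Both operations are strictly increasing, and $u(z+a)\le u(z)+a$ for $a\ge0$. Hence moving a reading to an earlier time can only increase the final value of $z_i$.

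We claim that, over the first $t$ slots, any two such runs use sensor 1 equally often up to a difference of one. Otherwise, let $t$ be the first slot in which the lead of one run, $z$, over the other, $\tilde z$, grows from one to two. Then $z$ uses sensor 1 at least as often as $\tilde z$ in every window $[s,t)$, and exactly once more in $[0,t)$.

We can therefore move the first of these readings to the very beginning, and move the others back to the reading times of $\tilde z$. Since $u(z_1(0))<1\le\tilde z_1(0)$, this shows that $z_1(t)<\tilde z_1(t)$. Exchanging the runs and the sensors gives $\tilde z_2(t)<z_2(t)$. But in slot $t$, the run $z$ selects sensor 1 and $\tilde z$ selects sensor 2, so

$$z_1(t)\ge z_2(t)>\tilde z_2(t)\ge\tilde z_1(t)>z_1(t).$$

This contradiction proves the claim.

The largest count over $t$ slots is subadditive in $t$, the smallest is superadditive, and they differ by at most one. So there is a frequency $\alpha(r)$ such that every count is within one of $t\alpha(r)$.

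The frequency is continuous. Indeed, let $r^{(j)}\to r$ and fix $t$. Any word of length $t$ that is greedy from $P_0=I$ for infinitely many $r^{(j)}$ is also greedy for $r$. Hence $|\alpha(r^{(j)})-\alpha(r)|\le2/t$ for all large $j$.

By symmetry, $\alpha=1/2$ when $r_1=r_2$. After a reading of sensor 2 we have $z_2<1$, and its next reading requires $z_2\ge z_1\ge1/r_1$. These readings are thus at least $r_2(1/r_1-1)$ slots apart, so $\alpha\to1$ as $r_1\to0$. For each $r_2\le1$, some $r_1$ therefore gives an irrational frequency, and hence an aperiodic schedule.

For $m>2$, add copies of sensor 1 with variances greater than one. They are never selected. The projection of the aperiodic parameters onto $(r_2,\dots,r_m)$ contains an open set, so their dimension is at least $m-1$. Theorem 2 gives the reverse inequality.

**Part (b):** Let $n=m=2$, $k=1$ and $Q=0$, with the same two sensors. Let $A$ be one half of the rotation by an angle $\omega$ that is an irrational fraction of a full turn. Since $A$ is stable, the system is stabilizable and detectable.

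Start from $P_0=\mathrm{diag}(1,0)$. Then $P_t$ is a positive multiple of the projection onto $(\cos t\omega,\sin t\omega)'$. The algorithm compares $\cos^2(t\omega)/r_1$ with $\sin^2(t\omega)/r_2$. Along every arithmetic progression of times the angles are dense, so each sensor is the strict winner infinitely often. The schedule is therefore aperiodic for every $r$. ∎
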